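# Adaptive Metropolis Can Collapse Without a Covariance Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Metropolis (AM) algorithm learns its preconditioner online: it proposes moves using the covariance of its own past samples, plus a floor $\varepsilon I$. With this floor, AM is consistent for every bounded density with bounded support. Vihola (2011) asked whether the learned covariance can collapse when the floor is removed. We prove that it can. In every dimension $d\ge3$, we construct a continuously differentiable, compactly supported density on which, with positive probability from every initialization, the learned covariance tends to zero and the chain converges to a single point. This has two implications: 1) The floor cannot be removed from the consistency theorem for AM, and no fixed finite order of differentiability replaces it in all dimensions. 2) An exact start does not help: for suitable targets, a chain started from the target itself collapses with probability arbitrarily close to one.

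## 1. Introduction

Markov chain Monte Carlo methods rely on preconditioners to sample from anisotropic distributions. A good preconditioner depends on the unknown target, so it is usually learned from the output of the sampler. The prototype is the Adaptive Metropolis (AM) algorithm of Haario et al. (2001), whose success has motivated a broad theory of samplers that learn while they run (Andrieu and Moulines, 2006; Roberts and Rosenthal, 2007; Laitinen and Vihola, 2024; Hird et al., 2026).

Such a learner generates its own training data. A small covariance estimate produces small moves, which may produce an even smaller estimate. To break this loop, Haario et al. (2001) add a floor $\varepsilon I$ to the sample covariance. They then prove a strong law of large numbers for every bounded density with bounded support. The floor is an unwelcome tuning parameter, because a sensible value depends on the covariance that the algorithm is supposed to learn.

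Vihola (2011) asked whether AM can collapse without the floor, and gave evidence that it does not. On an improper flat target, the covariance diverges. In dimension one, it stays away from zero whenever the log-density is uniformly continuous. Other guarantees keep the floor (Saksman and Vihola, 2010), project the parameters back to compact sets (Andrieu and Moulines, 2006), or mix in a fixed proposal (Roberts and Rosenthal, 2009; Vihola, 2011). To the best of our knowledge, it has remained unknown whether any of these safeguards is needed on the original class of targets.

We show that a safeguard is needed. Omitting details, for every $\delta>0$ we construct a bounded, compactly supported target on which the chain, started from an exact sample, satisfies

$$
\mathbb P\Big[\text{learned covariance}\to0\ \text{ and }\ \text{chain}\to\text{a single point}\Big]\ \ge\ 1-\delta .
$$

It is known that adaptation can destroy ergodicity (Roberts and Rosenthal, 2007). The example closest in spirit to ours is that of Łatuszyński et al. (2013), where an adaptive Gibbs sampler climbs an infinite staircase. In these examples, the adaptation rule is designed to fail. Here the rule is the standard one, and we choose only the target.

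We make the following contributions:

1. For $d\ge3$, we prove that AM without a floor can collapse on a compactly supported density of class $C^\kappa$, for any integer $\kappa<d(d-2)/2$. One target works for all initializations and all proposal scales.
2. We show that collapse can have probability arbitrarily close to one, from a stationary start, for a density that is positive on a ball except at one point.
3. For $d=2$, we prove the same statements for compactly supported densities in $L^p$, for any prescribed $p<\infty$.

## 2. Preliminaries

### 2.1 Notations

Let $\pi$ be a probability density on $\mathbb R^d$, and write $x^{\otimes2}=xx^\top$. The algorithm starts at a time $n_0\ge1$ from a point $X_{n_0}$ with $\pi(X_{n_0})>0$, a mean $M_{n_0}$, and a covariance $S_{n_0}\succ0$. At time $n$ it proposes

$$
Y_{n+1}=X_n+(\theta_nS_n)^{1/2}\xi_{n+1},\qquad \xi_{n+1}\sim\mathcal N(0,I_d).
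$$

It sets $X_{n+1}=Y_{n+1}$ with probability $\min\{1,\pi(Y_{n+1})/\pi(X_n)\}$, and $X_{n+1}=X_n$ otherwise. In terms of the scatter matrix $T_n=nS_n$, the updates are

$$
M_{n+1}=\frac{nM_n+X_{n+1}}{n+1},\qquad T_{n+1}=T_n+\alpha_n(X_{n+1}-M_n)^{\otimes2}. \tag{1}
$$

The *tuning* consists of deterministic numbers $\alpha_n\in[1/2,1]$ and $\theta_n>0$, with $\theta_n=\theta+O(1/n)$ for some $\theta>0$. The choice $\alpha_n=n/(n+1)$, $\theta_n=\theta n/(n-1)$ is the algorithm of Haario et al. (2001) with $\varepsilon=0$, after a burn-in with nonsingular sample covariance. The choice $\alpha_n=1$, $\theta_n=\theta$ is the recursion of Vihola (2011) with weights $1/n$.

### 2.2 The covariance floor

We will compare our result with the following theorem of Haario et al. (2001). *Suppose that $\pi$ is bounded and has bounded support, and that $\varepsilon I$ with $\varepsilon>0$ is added to the sample covariance in the proposal. Then $\frac1n\sum_{j\le n}f(X_j)\to\int f\,d\pi$ almost surely for every bounded measurable $f$.*

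Without the floor, Eq. (1) gives only $S_n\succeq T_{n_0}/n$. We say that the algorithm *collapses to* $z_\infty$ if $S_n\to0$ and $X_n\to z_\infty$.

## 3. Collapse of the learned covariance

### 3.1 A warm-up observation

We first describe the mechanism informally. Let $q_n$ be the maximum of the proposal density at time $n$. While the chain barely moves, $T_n$ stays close to a constant matrix $T$, and

$$
\sum_{n\le m}q_n\ \asymp\ \frac{m^{1+d/2}}{\sqrt{\det T}} .
$$

A nearby spike of the target is found when this sum reaches the inverse of its volume. Waiting therefore reveals small spikes, and increasing $\det T$ hides them again.

Suppose that the chain leaves a heavy spike and enters a long, light needle. With a fixed proposal it would soon return, as detailed balance requires. With adaptation, moving along the needle increases $\det T$ and hides the spike just left. The same increase slows the escape from a much lighter spike at the far end. The chain then takes a few short hops, and the shrinking proposals close the gaps behind it. We repeat this stage forever, cycling through the coordinate directions.

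If one stage multiplies time by $\gamma$, it multiplies $\sqrt{\det T}$ by about $\gamma^{d/2}$. The mass of the spikes can fall by this factor, while their volume needs to fall only by a factor $\gamma$. Their heights thus scale as $\gamma^{1-d/2}$ and their widths as $\gamma^{-1/d}$. This explains the exponent $d(d-2)/2$ below.

### 3.2 Theoretical analysis

**Theorem 1.** *For $d\ge3$, let $\mathcal X=C^\kappa(\mathbb R^d)$ with an integer $0\le\kappa<d(d-2)/2$. For $d=2$, let $\mathcal X=L^p(\mathbb R^2)$ with $1\le p<\infty$.*

*(a) There are a compactly supported density $\pi\in\mathcal X$, a point $z_\infty$ and a constant $\beta>0$ such that, for every tuning and every initialization,*

$$
\|S_n\|+|X_n-z_\infty|=O(n^{-\beta}) \tag{2}
$$

*holds with positive probability.*

*(b) For every tuning and every $\delta>0$, there are a density $\pi\in\mathcal X$, an open ball $U$, a point $z_\infty\in U$ and $\beta>0$ such that $\{\pi>0\}=U\setminus\{z_\infty\}$ and the following holds. Started from $X_1\sim\pi$, $M_1=X_1$ and $S_1=I_d$, the algorithm satisfies (2) with probability at least $1-\delta$.*

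In both parts, $\pi$ is infinitely differentiable away from $z_\infty$. We can take $\kappa=1$ in dimension three and $\kappa=3$ in dimension four. Appendix A constructs the target. Appendix B reduces the theorem to an estimate for a single stage, which is proved in Appendix C.

## 4. The floor is necessary for consistency

Theorem 1 shows that the result in Section 2.2 is false at $\varepsilon=0$.

**Corollary 2.** *Let $d\ge3$ and let $\pi$ be as in Theorem 1(a). With any floor $\varepsilon>0$, the algorithm of Haario et al. satisfies the strong law of large numbers for bounded functions. With $\varepsilon=0$, and for every initialization, even the weak law fails for a bounded continuous function, and the law of $X_n$ does not converge weakly to $\pi$.*

Table 1 places this result among the earlier ones.

| Floor | Dimension | Target | Conclusion |
|---|---|---|---|
| $\varepsilon>0$ | any | bounded, bounded support | strong law (Haario et al., 2001) |
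| $\varepsilon>0$ | any | super-exponential tails, regular contours | strong law (Saksman and Vihola, 2010) |
| none | $1$ | uniformly continuous log-density | no collapse (Vihola, 2011) |
| none | $2$ | $L^p$, compact support | collapse can occur (Theorem 1) |
| none | $\ge3$ | $C^1$, compact support | collapse can occur (Theorem 1) |

*Table 1: Adaptive Metropolis with and without a covariance floor.*

## 5. Discussion

We proved that learning a covariance from one's own samples can drive a sampler to a single point, although every kernel that it uses leaves the target invariant. This answers Vihola's question for the class of targets on which AM was introduced, in all dimensions $d\ge3$.

Our targets have structure at infinitely many scales, and the times involved are very long. The theorem therefore limits what can be proved about AM, and does not predict failure on a typical posterior. It says nothing about targets with a regular log-density, or about adaptation weights that decay more slowly than $1/n$. Our construction also does not cover dimension one or bounded densities in dimension two, and we do not claim that the order $d(d-2)/2$ is optimal.

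---

# Appendix

## A. Preliminaries

### A.1 Notations

We extend the standard basis periodically, so that $e_{k+d}=e_k$, and write $B[e]=e^\top Be$. Fix

$$
\rho=1+\frac d2,\qquad h=d+2=2\rho,\qquad F=4h^2,\qquad a=\frac{P+F}{\rho},
$$

where $P\ge12F$ is an integer. Then $(P-a)\rho=Pd/2-F$ and $100h\le a\le P-3h$. Table 2 lists the scales of stage $k$.

| Notation | Definition | Role |
|---|---|---|
| $t_k$ | $((k-1)!)^{P}$ | starting time |
| $L_k$ | $((k-1)!)^{-2h}$ | length of the needle |
| $w_k$ | $k^{-hP}L_k$ | width of the needle |
| $\mu_k$ | $((k-1)!)^{5F-Pd/2}$ | order of the needle's mass |
| $\lambda_k$ | $t_kL_k^2$ | scatter created along $e_k$ |
| $\Delta_k$ | $\sum_{j=k-d}^{k-1}\lambda_je_j^{\otimes2}$ | nominal value of $T_{t_k}$ |
| $V_k$ | $(\det\Delta_k)^{1/2}$ | its volume |
| $s_{k,1},s_{k,2},s_{k,3}$ | $k^ht_k,\ k^{a/2}t_k,\ k^at_k$ | nominal times of three hops |
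| $g_{k,i}$ | $(\lambda_k/(k^hs_{k,i}))^{1/2}$ | lengths of the hops |

*Table 2: Notations.*

Constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, $P$, the class $\mathcal X$ and the tuning. All claims about stage $k$ are for sufficiently large $k$. Note that $t_k$ exceeds every fixed power of $k$, while $\log t_{k+1}=O(k\log k)$. Also

$$
k^{-h}L_k=g_{k,1}\gg g_{k,2}\gg g_{k,3}\gg w_k,\qquad L_{k+1}\gg w_k .
$$

### A.2 The target

Fix a large $k_0$. Define the corners of a staircase by

$$
z_{k_0}=0,\qquad z_{k+1}=z_k+(L_k+g_{k,1}+g_{k,2}+g_{k,3})\,e_k,\qquad z_\infty=\lim_kz_k .
$$

Stage $k$ has five *pieces*: one needle and four spikes.

**The needle.** Let $K=k^{hP}$, and let $Q_0,\dots,Q_K$ be the cubes of side $w_k$ centered at $z_k+iw_ke_k$. For a box $B$, let $\psi_B$ be a smooth function with values in $[0,1/|B|]$ that equals $1/|B|$ on $B$ and is supported within sup-norm distance $w_k$ of $B$. Set

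$$
N_k=\mu_k\big(\psi_{Q_0}+\psi_{Q_K}+\psi_{Q_0\cup\dots\cup Q_K}\big).
$$

Thus $\int N_k\asymp\mu_k$, and each end cube carries a constant fraction of this mass.

**The spikes.** For $i=0,\dots,3$, the spike $Z_{k,i}$ is centered at $z_k+(L_k+g_{k,1}+\dots+g_{k,i})e_k$. It is a smooth function with values in $[0,H]$. It equals its height $H$ on a cube of volume $v$, called its *core*. It is supported in the concentric cube dilated by $1+k^{-hP}$, and the difference of the two cubes is its *shell*. The parameters are

$$
v(Z_{k,0})=\frac{k^{F/2}V_{k+1}}{t_k^{\rho}},\qquad
v(Z_{k,i})=\frac{V_{k+1}}{k^{2}s_{k,i}^{\rho}}\ \ (i\ge1),\qquad
H(Z_{k,i})=\frac{k^{(i+1)F}\mu_k}{v(Z_{k,i})}.
$$

We write $A_k=Z_{k-1,3}$ for the spike centered at $z_k$. All cutoffs are products of rescaled copies of a fixed one-dimensional smooth step. The target is

$$
\pi\ \propto\ A_{k_0}+\sum_{k\ge k_0}\Big(N_k+\sum_{i=0}^3Z_{k,i}\Big). \tag{3}
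$$

The algorithm does not depend on the normalizing constant, so we ignore it in acceptance ratios.

**Lemma 3.** *The following hold:*

$$
t_{k+1}w_k^2\lesssim k^{-P}\lambda_{k-d},\qquad
\frac{\mu_k}{H(A_k)}\asymp\frac{V_k}{k^2t_k^\rho},\qquad
v(A_k)\lesssim\frac{V_{k+1}}{k^2(k^{4h}t_k)^\rho}. \tag{4}
$$

*Moreover, $A_k,Z_{k,0},\dots,Z_{k,3}$ have disjoint supports of diameter at most $w_k$, and heights at least $\max N_k$.*

*Proof.* We have $\lambda_k/\lambda_{k-1}\asymp k^{P-4h}$, and hence $V_{k+1}/V_k\asymp k^{d(P-4h)/2}$. The first bound follows from $t_{k+1}w_k^2=k^{P-2hP}\lambda_k$. Since $s_{k-1,3}=(k-1)^{a-P}t_k$,

$$
v(A_k)\asymp k^{-2+Pd/2-F}\,\frac{V_k}{t_k^\rho}\asymp k^{-2+2hd-F}\,\frac{V_{k+1}}{t_k^\rho}.
$$

The second bound follows from $\mu_k/H(A_k)=(k-1)^{F-Pd/2}v(A_k)$, and the third from $2hd-F\le-4h\rho$.

Finally, $V_{k+1}/t_k^\rho\le L_k^d/t_k$. Each of the five spikes therefore has volume at most $k^Cw_k^d/t_k$ and mass at least $\mu_k$. Since $\max N_k\le3\mu_k/w_k^d$, the last claim follows. ∎

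**Lemma 4.** *If $P$ is large enough, the series (3) converges in $L^1$ and in $\mathcal X$.*

*Proof.* Stage $k$ has mass $O(k^{4F}\mu_k)$, which is summable. Its spikes have volume $(k!)^{-P-2hd+o(1)}$, height $(k!)^{P-Pd/2+5F+2hd+o(1)}$ and shell thickness $(k!)^{-P/d-2h+o(1)}$. Their $C^\kappa$ norms are thus at most

$$
(k!)^{-P\left(\frac d2-1-\frac\kappa d\right)+5F+2h(d+\kappa)+o(1)} .
$$

This is summable for large $P$ when $\kappa<d(d-2)/2$. For $d=2$, their $L^p$ norms are at most $(k!)^{-P/p+5F+4h+o(1)}$, which is also summable for large $P$. The needles are lower and lighter than the spikes, and have thicker transition layers, so they obey the same bounds. ∎

We fix such a $P$ from now on.

### A.3 Two bounds on the scatter matrix

For $z\in\mathbb R^d$, define $R_n(z)=T_n+2n(M_n-z)^{\otimes2}$, so that $T_n\preceq R_n(z)$.

**Lemma 5.** *Let $m<n$, and let $\mathcal J$ be a family of disjoint pairs of times in $(m,n]$. Then*

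$$
R_n(z)\preceq R_m(z)+2\sum_{j=m+1}^n(X_j-z)^{\otimes2},\qquad
T_n\succeq T_m+\frac14\sum_{\{j,j'\}\in\mathcal J}(X_j-X_{j'})^{\otimes2}.
$$

*Proof.* We use the identity

$$
j(M_j-z)^{\otimes2}+(X_{j+1}-z)^{\otimes2}=(j+1)(M_{j+1}-z)^{\otimes2}+\frac j{j+1}(X_{j+1}-M_j)^{\otimes2}.
$$

Since $\alpha_j\le2j/(j+1)$, summing over $j$ gives the first bound. Since $\alpha_j\ge1/2$, summing with $z=M_n$ gives $T_n-T_m\succeq\frac12\sum_{j=m+1}^n(X_j-M_n)^{\otimes2}$. The second bound follows from $x^{\otimes2}+y^{\otimes2}\succeq\frac12(x-y)^{\otimes2}$. ∎

## B. Proof of Theorem 1

Let $G_k$ be the event that $X_{t_k}$ lies in the core of $A_k$ and

$$
T_{t_k}\succeq\Big(1+\frac1k\Big)\Delta_k,\qquad R_{t_k}(z_k)[e]\le k^{h+1}\Delta_k[e]\quad\text{for every basis vector }e .
$$

The next theorem shows that this event reproduces itself from one stage to the next.

**Theorem 6.** *For all large $k\ge k_0$, given any history in $G_k$, the following has probability at least $1-Ck^{-2}$: the event $G_{k+1}$ holds, and*

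$$
|X_n-z_\infty|\lesssim L_k,\qquad\|S_n\|\lesssim k^{h+1}L_k^2\qquad\text{for all }t_k\le n\le t_{k+1}.
$$

*The constants do not depend on $k_0$.*

By a union bound, given $G_k$, all stages from $k$ onwards succeed with probability at least $1-C/k$. For $t_k\le n\le t_{k+1}$ we have $n=(k!)^{P+o(1)}$ and $L_k=(k!)^{-2h+o(1)}$. Success therefore implies (2) with $\beta=h/P$. It remains to reach $G_k$ for one large $k$.

### B.1 Arbitrary initializations

Fix the target, a tuning and an initial state, and take $k$ large. Consider the following deterministic path after time $n_0$. It sits at $z_{k-d}$ until time $20t_{k-d}$. It then sits at $z_j$ until time $20t_j$, successively for $j=k-d+1,\dots,k-1$. Finally it sits at $z_k$ until time $t_k$.

For each $j=k-d,\dots,k-1$, we can pair $10t_j$ visits to $z_j$ with visits to $z_{j+1}$, all pairs being disjoint. Lemma 5 gives $T_{t_k}\succeq\frac52\Delta_k$. The $e_j$-coordinate of the path differs from that of $z_k$ only up to time $20t_j$, and by at most $2L_j$. Hence

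$$
R_{t_k}(z_k)[e_j]\le R_{n_0}(z_k)[e_j]+160\lambda_j<k^{h+1}\lambda_j .
$$

Thus $G_k$ holds on a neighborhood of this path. The target is positive near each corner and Gaussian proposals have full support, so $\mathbb P(G_k)>0$. This proves part (a).

### B.2 A stationary start

Write $k=k_0$, and start from $X_1\sim\pi$, $M_1=X_1$ and $T_1=2\Delta_k$. The core of $A_k$ has mass of order $k^{Pd/2-F}\mu_k$, while all other pieces together have mass $O(k^{4F}\mu_k)$. So $X_1$ lies in this core with probability $1-O(k^{-2})$.

We claim that the chain then stays there until $t_k$ with probability $1-O(k^{-2})$. The maximal proposal density satisfies $q_n\lesssim n^{d/2}/V_k$. As in Section C.1 below, we may discard proposals with $|\xi|>k^{3/4}$ and proposals in the shell of $A_k$. Two kinds of moves remain.

- By (4), a move to $N_k$ before $t_k$ has probability $\lesssim(\mu_k/H(A_k))\sum_{n\le t_k}q_n\lesssim k^{-2}$.
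- Any other piece is at distance at least $L_k/2$ along $e_k$. While the chain stays in the core, Lemma 5 gives $T_n[e_k]\lesssim\lambda_{k-d}$, so such a piece is within reach only for $n\le k^{-P}t_k$. These moves have total probability $\lesssim k^{4F-2-P\rho}\le k^{-2}$.

This proves the claim, and Lemma 5 with (4) then gives $G_{k_0}$. For large $k_0$, (2) thus holds with probability at least $1-\delta/3$. The algorithm is equivariant under linear maps, so the change of variables $(2\Delta_{k_0})^{-1/2}$ makes $S_1=I_d$.

It remains to fill in the support. Now take $\pi$ normalized. On the event (2), the proposals also converge to $z_\infty$ almost surely, since $|\xi_n|=O(\sqrt{\log n})$. By Egorov's theorem and the positivity of $\pi(X_n)$, there are deterministic $r_n\downarrow0$ and $b_n>0$ such that, with probability at least $1-2\delta/3$, (2) holds and

$$
|X_n-z_\infty|\le r_n,\qquad|Y_{n+1}-z_\infty|\le r_n,\qquad\pi(X_n)\ge b_n\qquad\text{for all }n. \tag{5}
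$$

Let $U$ be an open ball containing the support of $\pi$, and let $\eta=\delta/9$. Choose a smooth $\varphi\ge0$ with $\{\varphi>0\}=U\setminus\{z_\infty\}$, with $\int\varphi\le\eta$, and with $\varphi\le\eta2^{-n}b_n$ on the ball of radius $r_n$ around $z_\infty$. A sum of bumps compactly supported in $U\setminus\{z_\infty\}$, with small enough coefficients, has these properties, because each bump meets finitely many of the balls.

Run the algorithms for $\pi$ and for the normalization of $\pi+\varphi$ with the same random numbers. Their starting points can be coupled except with probability $\eta$. When the $n$th conditions in (5) hold, their acceptance probabilities differ by at most

$$
\frac{\varphi(X_n)+\varphi(Y_{n+1})}{\pi(X_n)}\le\eta2^{1-n}.
$$

The total loss is at most $3\eta$, which proves part (b). ∎

### B.3 Proof of Corollary 2

The first claim is the theorem in Section 2.2. For the second, let $f(x)=\min\{1,|x-z_\infty|\}$. Its averages tend to $0<\int f\,d\pi$ on the event (2). Finally, for every closed ball $B$ around $z_\infty$, $\liminf_n\mathbb P(X_n\in B)$ is at least the probability of (2). This exceeds $\pi(B)$ when $B$ is small, which excludes weak convergence. ∎

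## C. Proof of Theorem 6

We condition on a history in $G_k$, and drop the index $k$ from $t,L,w,s_i,g_i,Z_i$ and $A$. We show that the chain follows this itinerary.

1. It stays in the core of $A$ until a time $\tau\in(17t,k^ht]$, when it moves to a point of $\{N_k>0\}$ outside the supports of the spikes.
2. It stays among such points until a time $\sigma\le\tau+k^{-3h}t$, when it enters the core of $Z_0$.
3. From $\sigma$ to $t_{k+1}$, it stays in the cores of $Z_0,\dots,Z_3$. The index of its spike never decreases, and is at least $i$ from time $k^hs_i$ onwards, for $i=1,2,3$.

We bound the probability of the first deviation. Every estimate at time $n$ may therefore assume that the itinerary has been respected up to time $n$.

### C.1 Proposals along the itinerary

Since $T_n$ is nondecreasing, we always have

$$
T_n\succeq\Delta_k\succeq\lambda_{k-d}I,\qquad q_n\lesssim n^{d/2}/V_k. \tag{6}
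$$

By (4) and (6), for $n\le t_{k+1}$ the proposal density is at least $cq_n$ at distances $O(w)$ from $X_n$.

Call a proposal *exceptional* if $|\xi|>k^{3/4}$, or if it lands in the shell of one of $A,Z_0,\dots,Z_3$. The probability of an exceptional proposal during the stage is at most

$$
Ct_{k+1}e^{-k^{3/2}/4}+Ck^{-hP}\,v(Z_0)\,\frac{t_{k+1}^\rho}{V_k}\ \lesssim\ k^{-2}+k^{-hP+F/2+(d+1)P}\ \lesssim\ k^{-2}.
$$

We count such a proposal as a deviation. The next two lemmas control the scatter matrix and the range of the remaining proposals.

**Lemma 7.** *If the itinerary has been respected up to time $n\le t_{k+1}$, then:*

*(i) $R_n(z_k)[e]=R_n(z_{k+1})[e]\le(k^{h+1}+1)\Delta_k[e]$ for every basis vector $e\ne e_k$.*

*(ii) $R_n(z_k)[e_k]$ is $O(k^{h+1}\lambda_{k-d})$ for $n<\tau$, and $O(k^{-3h}\lambda_k)$ for $n\le\sigma$. For all $n$, $R_n(z_{k+1})[e_k]\le k^{h+1}\lambda_k$.*

*(iii) For $n\ge\sigma$,*

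$$
T_n\succeq\Big(1+\frac1{k+1}\Big)\Delta_k+\frac18\min\{n-\sigma+1,\,16t\}\,L^2e_k^{\otimes2}.
$$

**Lemma 8.** *Along the itinerary, a non-exceptional proposal can meet only the supports of $A,N_k,Z_0,\dots,Z_3,N_{k+1}$. Before $\tau$ it can meet only $A,N_k$, and before $\sigma$ only $A,N_k,Z_0$. For $i\ge1$ and $n\ge k^{3h}s_i$, it cannot meet $A,N_k,Z_0,\dots,Z_{i-1}$.*

Hadamard's inequality and Lemma 7(i)–(ii) give

$$
q_n\gtrsim k^{-(h+1)d/2}\,\frac{n^{d/2}}{V},\qquad V=V_k\ \text{ for }n<\tau,\qquad V=V_{k+1}\ \text{ for all }n. \tag{7}
$$

Since $h\rho-(h+1)d/2-2=d/2\ge1$, we have for every $s\ge t$

$$
\sum_{k^hs/2\,\le\,n\,\le\,k^hs-1}k^{-(h+1)d/2}\,\frac{n^{d/2}}{V}\cdot\frac{V}{k^2s^\rho}\ \gtrsim\ k. \tag{8}
$$

### C.2 Leaving the heavy spike

On the core of $A$, the target lies between $H(A)$ and $2H(A)$. The probability of moving to the needle at time $n$ is at most $Cq_n\mu_k/H(A)$. It is at least $cq_n\mu_k/H(A)$, as we see by integrating over the part of $Q_0$ outside the support of $A$.

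By (4) and (6), an exit by time $17t$ has probability $O(k^{-2})$. By (4), (7) and (8) with $s=t$, failing to exit by time $k^ht$ has probability at most $e^{-ck}$. Lemma 8 excludes all other destinations. This establishes step 1.

### C.3 Crossing the needle

Consider an auxiliary chain that starts from the state at time $\tau$ and uses the same random numbers, but runs the algorithm with target proportional to $N_k$.

**Lemma 9.** *With probability $1-O(k^{-2})$, the auxiliary chain proposes a point in the core of $Z_0$ within $k^{-3h}t$ steps, and does so before proposing any point in the support of $A$.*

The two chains agree until a proposal meets the support of a piece other than $N_k$. By Lemmas 8 and 9, the first such proposal lies in the core of $Z_0$, except with probability $O(k^{-2})$. The true chain accepts it, since $H(Z_0)\ge\max N_k$. This establishes step 2.

### C.4 Closing the way back

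Lemma 7(iii) gives $\det T_n\gtrsim\min\{(n-\sigma+1)/t,1\}\,V_{k+1}^2$ for $n\ge\sigma$. As $\sum_{j\le t}(t/j)^{1/2}\le2t$, along the itinerary we obtain

$$
\sum_{\sigma\le n\le m}q_n\ \lesssim\ \frac{m^\rho}{V_{k+1}}. \tag{9}
$$

This is the key gain from adaptation: the denominator is now $V_{k+1}$ rather than $V_k$.

A *wrong move* from the core of $Z_i$ is an accepted, non-exceptional proposal outside the cores of $Z_i,\dots,Z_3$. At its destination these spikes vanish, so the target there is a sum of other pieces $f$. Since $\min\{1,\cdot\}$ is subadditive, the probability of a wrong move at time $n$ is at most $q_n$ times the sum of the coefficients

$$
\min\Big\{|\operatorname{supp}f|,\ \frac{\int f}{H(Z_i)}\Big\}
$$

over those pieces $f$ that are within reach.

Table 3 lists all cases. The last possible time comes from Lemma 8 or from the itinerary. By (9), the total probability is at most a constant times the coefficient multiplied by $(\text{last time})^\rho/V_{k+1}$.

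| From | To | Coefficient | Last time | Total probability |
|---|---|---|---|---|
| any $Z_i$ | $A$ | $v(A)$ | $k^{4h}t$ | $k^{-2}$ |
| $Z_0$ | $N_k$, $N_{k+1}$ | $k^{-F}v(Z_0)$ | $k^{2h}t$ | $k^{-F/2+2h\rho}$ |
| $Z_i$, $i\ge1$ | $N_k$, or $Z_j$ with $j<i$ | $k^{-F}v(Z_i)$ | $k^{3h}s_i$ | $k^{-2-F+3h\rho}$ |
| $Z_i$, $i=1,2$ | $N_{k+1}$ | $k^{5F-Pd/2}v(Z_i)$ | $k^hs_{i+1}$ | $k^{-2+6F-P/2}$ |
| $Z_3$ | $N_{k+1}$ | $\mu_{k+1}/H(A_{k+1})$ | $t_{k+1}$ | $k^{-2}$ |

*Table 3: Upper bounds for wrong moves, up to constants.*

The first and last rows use (4). The fourth uses $s_{i+1}/s_i\le k^{a/2}$ and $a\rho=P+F$. Every entry of the last column is $O(k^{-2})$, since $h\rho=F/8$ and $P\ge12F$.

It remains to check the three deadlines. Let $k^hs_i/2\le n\le k^hs_i-1$. Then $n\ge\sigma+16t$, so $T_n\succeq\Delta_{k+1}$, and the current index is at least $i-1$. Suppose that it equals $i-1$. The displacement to any point of the core of $Z_i$ is $g_ie_k+O(w)$, and $ng_i^2\le\lambda_k$. The proposal density on that core is therefore at least $cq_n$. Such a proposal is accepted, because $H(Z_i)\ge2H(Z_{i-1})$. By (7) and (8) with $s=s_i$, missing the deadline has probability at most $e^{-ck}$. This establishes step 3.

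The whole itinerary thus has probability $1-O(k^{-2})$. Since $k^hs_3\le t_{k+1}$, it ends in the core of $Z_3=A_{k+1}$. Lemma 7 gives both matrix bounds in $G_{k+1}$, as well as $\|S_n\|\lesssim k^{h+1}\lambda_k/t=k^{h+1}L^2$. All visited points are within $O(L)$ of $z_\infty$. This proves Theorem 6, given Lemmas 7, 8 and 9, which we prove next. ∎

### C.5 Proof of Lemma 7

In every direction $e\ne e_k$, the corners $z_k$ and $z_{k+1}$ have the same coordinate, and the chain stays within $2w$ of it. Lemma 5 and the first bound in (4) give (i). The same argument gives the first claim of (ii). The visit to the needle adds $O(k^{-3h}tL^2)$, and $k^{h+1}\lambda_{k-d}\lesssim k^{-3h}\lambda_k$. This gives the second claim.

For the third claim, start from $R_t(z_{k+1})[e_k]\le2R_t(z_k)[e_k]+16tL^2\lesssim\lambda_k$. In Lemma 5, the times up to $\sigma$ contribute $O(k^h\lambda_k)$. The visit to $Z_{i-1}$ contributes $O(k^hs_ig_i^2)=O(\lambda_k)$ for $i=1,2,3$. The visit to $Z_3$ contributes $O(t_{k+1}w^2)$. The total is $O(k^h\lambda_k)$, which is at most $k^{h+1}\lambda_k$ for large $k$.

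For (iii), pair $\min\{n-\sigma+1,16t\}$ times in $(t,\tau)$ with times in $[\sigma,n]$. Each difference has the form $L'e_k+y$ with $L'\ge L$ and $|y|\lesssim w$, and

$$
(L'e_k+y)^{\otimes2}\succeq\tfrac12L^2e_k^{\otimes2}-|y|^2I .
$$

Apply Lemma 5. By (4), the total error $Ctw^2I$ is at most $\big(\frac1k-\frac1{k+1}\big)\Delta_k$. ∎

### C.6 Proof of Lemma 8

The squared displacement of a non-exceptional proposal along a basis vector $e$ is $O(k^{3/2}T_n[e]/n)$. We bound it by Lemma 7 and compare it with the gaps in the staircase, using that every coordinate of $z_j$ is nondecreasing in $j$.

- *Stages $j\le k-2$.* They are separated from the chain by at least $L_{j+1}/2\ge L_{k-1}/2\asymp k^{2h}L$ along $e_{j+1}$. In any direction, the squared displacement is $O(k^{h+5/2}L^2)=o(k^{4h}L^2)$.
- *Stage $k-1$, except $A$.* The gap along $e_{k-1}$ is at least $g_{k-1,3}/2$, whose square is of order $k^{P-a-h}\lambda_{k-1}/t\ge k^{2h}\lambda_{k-1}/t$. The squared displacement is $O(k^{h+5/2}\lambda_{k-1}/t)$, which is of smaller order since $h\ge4$.
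- *Stages $j\ge k+1$, except $N_{k+1}$.* The gap along $e_{k+1}$ is at least $L_{k+1}/2=k^{-2h}L/2$. The squared displacement is $O(k^{h+5/2}\lambda_{k-1}/t)=O(k^{5h+5/2-P}L^2)=o(k^{-4h}L^2)$.

This proves the first claim. Before $\sigma$, the squared displacement along $e_k$ is $O(k^{3/2-3h}L^2)=o(g_1^2)$, which proves the second. For $n\ge k^{3h}s_i$, it is $O(k^{5/2-h}g_i^2)=o(g_i^2)$, and the chain is already beyond the $i$th gap. This proves the last claim. ∎

### C.7 Proof of Lemma 9

We first show that a Metropolis chain with a fixed proposal crosses the needle in time polynomial in $k$. Recall that $K=L/w=k^{hP}$, and set $\ell=K^{2d+6}$.

**Lemma 10.** *Let $\mathsf P$ be the Metropolis kernel with target $\nu\propto N_k$ and a fixed Gaussian proposal covariance between $cw^2I$ and $CL^2I$. Then $\mathsf P^j(x,Q_K)\ge c'$ for a constant $c'>0$, all $j\ge\ell$, and all $x$ with $N_k(x)>0$.*

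*Proof.* If $x$ is within sup-norm distance $3w$ of $Q_i$, the proposal density on $Q_i$ is at least $cL^{-d}$ and the acceptance probability there is at least $c/K$. Hence

$$
\mathsf P(x,\cdot)\ge\omega\,\mathrm{Unif}(Q_i),\qquad\omega=cK^{-d-1}. \tag{10}
$$

Let $\mathcal D(f)=\frac12\iint(f(x)-f(y))^2\,\nu(dx)\mathsf P(x,dy)$. Let $f_i$ be the Lebesgue average of $f$ on $Q_i$, and let $Q_{i(x)}$ be a cube nearest to $x$. By (10), Jensen's inequality and $\nu(Q_i)\ge c/K$,

$$
\int(f(x)-f_{i(x)})^2\,\nu(dx)\lesssim\frac{\mathcal D(f)}\omega,\qquad(f_{i+1}-f_i)^2\lesssim\frac{K\,\mathcal D(f)}\omega .
$$

Comparing $f$ with the constant $f_0$ gives $\operatorname{Var}_\nu f\lesssim K^3\mathcal D(f)/\omega$. The spectral gap is therefore at least $cK^{-d-4}$.

The operator $\mathsf P$ is also positive semidefinite on $L^2(\nu)$ (see Baxendale, 2005). Indeed, its accepted part has the product of the positive semidefinite kernels $\min\{\nu(x),\nu(y)\}$ and a Gaussian as its kernel, and rejection multiplies by a nonnegative function.

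Since $\mathrm{Unif}(Q_i)\le CK\nu$, this distribution is within total variation $1/4$ of $\nu$ after $O(K^{d+4}\log K)$ steps. By (10), chains from any two points can be coupled in $O(K^{d+4}\log K)$ steps with probability at least $\omega/2$. Repeating this, the distance to $\nu$ after at least $\ell$ steps is at most $e^{-cK/\log K}$. Finally, $\nu(Q_K)$ is bounded below by a constant. ∎

We now return to the auxiliary chain. It stays in the support of $N_k$, so during its $k^{-3h}t$ steps it satisfies (6), (7), and the bounds of Lemma 7(i)–(ii) for $n\le\sigma$. In particular, its proposal covariances satisfy the hypothesis of Lemma 10, and $|X_{n+1}-M_n|\lesssim L$.

Divide these steps into blocks of length $2\ell$, and condition on the past at the start of a block. Let $q$ be the maximal proposal density at that time. By (1) and (6), the proposal covariance changes within the block by a relative amount $O(\ell L^2/\lambda_{k-d}+\ell/t)\le k^C/t$. The proposal laws, and hence the Metropolis kernels, change by at most $k^C/t$ in total variation. The chain can thus be coupled over the whole block with the chain whose covariance is frozen, with error $o(1)$. By Lemma 10, at each time in the second half of the block it lies in $Q_K$ with probability at least $c$.

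From $Q_K$, a proposal hits the core of $Z_0$ with probability at least $cq\,v(Z_0)$. The expected number of hits in the block is therefore at least $c\ell q\,v(Z_0)$. After a first hit, the expected number of further hits is at most $4\ell q\,v(Z_0)\le k^C/t\le1$. Consequently, conditionally on the past,

$$
\mathbb P(\text{the block hits the core of }Z_0)\ge c\ell q\,v(Z_0),\qquad
\mathbb P(\text{the block hits }\operatorname{supp}A)\le C\ell q\,v(A). \tag{11}
$$

Sum (11) over the blocks up to and including the first one that hits the core of $Z_0$. The conditional probabilities of hitting that core have expected sum at most one. The probability of hitting $\operatorname{supp}A$ in these blocks is thus at most $Cv(A)/v(Z_0)\lesssim k^{-2}$.

Finally, by (7) and (11), the probability that no block hits the core of $Z_0$ is at most

$$
\exp\Big(-c\,k^{-3h}t\cdot k^{-(h+1)d/2}\,\frac{t^{d/2}}{V_{k+1}}\cdot v(Z_0)\Big)
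=\exp\big(-c\,k^{F/2-3h-(h+1)d/2}\big)\le e^{-ck}.
$$

This completes the proof of Lemma 9. ∎
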